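# Best-Arm Identification with Many Knapsacks: The Sharp Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) must choose one of $K$ treatments after a continuous-time experiment that draws on $D$ limited resources. The minimax regret policy is known for two treatments. We let both $K$ and $D$ be arbitrary and give an explicit formula for the minimax regret, including its leading constant, when no single treatment dominates the problem. The formula covers nested capacity constraints with arbitrary budgets, combined with shared budgets that have heterogeneous costs. For example, with $D$ sites, each hosting $n$ unit-variance treatments and $T$ observations, the minimax regret as $nD\to\infty$ is
$$(1+o(1))\,T^{-1/2}\max_{\Delta\ge0}\big(\sqrt{2\log D}+\Delta\big)e^{-\Delta^2/(2n)}.$$
For every knapsack we also give a finite regret bound. It is optimal up to a constant factor whenever each treatment uses a bounded number of resources.

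## 1 Introduction

Is an experiment with many resource constraints only as hard as its tightest one? For two treatments, Vemulapati (n.d., Theorem 2) reduces best-arm identification with knapsacks (BAIwK) to a one-resource problem. The minimax sampling strategy is then a fixed Neyman allocation. That paper leaves three or more treatments open.

Large experiments seldom have one pool of capacity. A screening program may be split across laboratories, with a limited supply of each compound and a common monetary budget. Capacity left idle in one laboratory cannot be spent on a promising candidate in another.

We determine the cost of this fragmentation. Our main result, Theorem 2, identifies the minimax regret to first order for a broad class of knapsacks and constructs a policy that attains it. Neither feature of the two-treatment solution survives. The number of resources enters the leading term, and fixed allocations can be worse than optimal by an unbounded factor.

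Nature's best strategy has two layers. She raises all the treatments that share one resource, by an amount too small to distinguish that resource from the others. She then raises one of those treatments further. The DM's best reply screens treatments against linear boundaries, which she adjusts in small groups according to the time each group has consumed.

### 1.1 Outline

Section 2 reviews earlier work and Section 3 gives the model. Section 4 bounds the minimax regret of an arbitrary knapsack. Section 5 states the sharp result. Complete proofs are in the appendices.

## 2 Related literature

**Minimax experiments.** Adusumilli (2022, 2024) solves the two-treatment problem under fixed and adaptive stopping. Vemulapati (n.d.), the closest work to ours, adds heterogeneous costs and knapsacks. With $K$ unit-variance treatments and one budget $T$, the minimax regret is of order $\sqrt{K/T}$ (Audibert and Bubeck 2009, Bubeck et al. 2011). Hassidim et al. (2020) obtain a sharp many-arm constant for PAC selection within a class of elimination algorithms. Harding and Kandasamy (2025) treat a common sampling cost up to logarithmic factors. These many-arm results all concern a single resource.

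**BAI under resource constraints.** Li and Cheung (2024, 2026) bound the probability of misidentification under several resources, and Nouli et al. (2026) improve the prefactor. Their bounds depend on the gaps between the means. The exponent is governed by a bottleneck resource and includes a factor $1/\log K$. We study worst-case regret at a finer precision, where the other resources matter too.

**Sequential tests.** Linear boundaries go back to Wald (1947) and, for selection, Paulson (1964). Li, Fan and Hong (2023) analyze many-arm procedures through the boundary-crossing times of individual arms, as we do. Recommending an arm in proportion to its share of the sample appears in Bubeck et al. (2011).

**Changes of measure.** Our lower bound combines two familiar devices. One hides an elevated set among many candidate sets (Addario-Berry et al. 2010). The other perturbs a single arm and applies the data-processing inequality (Garivier et al. 2019). We show that their composition gives the exact first-order value.

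## 3 Setup

### 3.1 The experiment

There are $K\ge2$ arms with unknown means $\boldsymbol\mu\in\mathbb R^K$ and known variances $\sigma_a^2$. A unit of time on arm $a$ consumes $\mathrm A_{da}\ge0$ units of resource $d$, whose budget is $\rho_d>0$. No row or column of $\mathrm A$ is zero.

Dividing the observation time and cumulative reward of arm $a$ by $\sigma_a^2$ turns its reward process into
$$X_a(t)=\mu_at+W_a(t),$$
where the $W_a$ are independent Brownian motions. Let $q_a$ be the time given to arm $a$ on this scale, and let $x_a=X_a(q_a)$. The constraints, which must hold almost surely, become
$$u_d(q):=\sum_a y_{da}q_a\le1\quad(d=1,\dots,D),\qquad y_{da}:=\mathrm A_{da}\sigma_a^2/\rho_d .$$
We call $u_d$ the *load* on resource $d$.

A policy consists of a continuous nonanticipating allocation of time, a stopping rule, and a choice $\delta\in\{1,\dots,K\}$. Randomization is allowed. The minimax regret is
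$$V^*=\inf_{\text{policies}}\ \sup_{\boldsymbol\mu\in\mathbb R^K}\ \mathbb E_{\boldsymbol\mu}\big[\max_a\mu_a-\mu_\delta\big].$$

We use two standard facts. First, the processes $x_a-\mu_aq_a$ are orthogonal continuous martingales with quadratic variations $q_a$. On the observed data, Girsanov's theorem gives
$$\log\frac{d\mathbb P_{\boldsymbol\mu}}{d\mathbb P_{\boldsymbol\mu'}}=\sum_a(\mu_a-\mu_a')(x_a-\mu_aq_a)+\frac12\sum_a(\mu_a-\mu'_a)^2q_a.\tag{1}$$
Second, a continuous martingale that starts at zero and has quadratic variation at most $t$ exceeds $z\ge0$ with probability at most $e^{-z^2/(2t)}$.

### 3.2 Summaries of a knapsack

Let $S_d=\{a:y_{da}>0\}$, and let $L$ be the largest number of resources used by one arm. Put
$$H_d=\sum_ay_{da},\qquad w_d=\max_ay_{da},\qquad H=\max_dH_d,\qquad w=\max_dw_d.$$
Thus $H$ measures the tightest resource, while $w$ is the largest variance with which a single mean is estimated when the whole experiment is devoted to it.

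Call $v\in\mathbb R_{\ge0}^D$ *admissible* if
$$\sum_d e^{-v_d^2/(2w_d)}\le1.$$
Let $\beta$ be the least number for which $(\beta,\dots,\beta)$ is admissible. If all the $w_d$ are equal, then $\beta=\sqrt{2w\log D}$.

Our results are expressed through the functions
$$\Psi(H,v)=\max_{\Delta\ge0}\,(v+\Delta)e^{-\Delta^2/(2H)},\qquad g(r,H)=\min_{\Delta\ge0}\big(re^{\Delta^2/(2H)}-\Delta\big).$$
For $v\ge0$, the definitions give
$$\max\{v,\sqrt{H/e}\}\le\Psi(H,v)\le v+\sqrt{H/e},\qquad \Psi(H,v)\le r\iff v\le g(r,H).\tag{2}$$

Limits are taken along arbitrary sequences of knapsacks, in which $K$, $D$ and $y$ may all vary. By Brownian scaling, multiplying $y$ by $\lambda^2$ multiplies $V^*$ and each of our regret formulas by $\lambda$. We may therefore normalize any one of them to equal 1.

## 4 Minimax regret – arbitrary knapsacks

We begin with a bound that needs no structure on $y$. Its policy is also the template for the main result.

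**General approach.** The DM lowers a benchmark $s$ and samples each arm until its performance relative to $s$ is poor. A *screening scheme* consists of a mesh $\eta>0$, a partition of the arms into *cells* of size at most $N$, and a sampling procedure for each cell.

The procedure of a cell uses only that cell's observations. It is divided into *levels*, indexed by $s\in\eta\mathbb Z$ and performed in decreasing order. Almost surely, the total duration of the levels above $s$ must tend to zero as $s\to\infty$, and some level must take infinite time. The cell *clears* $s$ if the levels down to and including $s$ take finite time.

Given a scheme and $\varepsilon\in(0,1/4]$, the DM performs each level for all cells in turn before moving to the next. She concludes as follows.

1. When some load $u_d$ first reaches $1-2\varepsilon$, she draws a *fallback* arm $\hat a$, choosing $a$ with probability $y_{da}q_a/(1-2\varepsilon)$.
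2. When some load $u_{d'}$ first reaches $1-\varepsilon$, she stops screening. She shortlists $\hat a$ and the arms of every cell that contributes more than $\varepsilon$ to $u_{d'}$.
3. She observes each shortlisted arm for a further time $\varepsilon^2/(Nw)$ and chooses the largest mean in these new observations.

**A policy with one boundary.** For $\theta\in\mathbb R$ and $b>0$, let
$$T_a(\theta,b)=\inf\{t\ge0:X_a(t)\le\theta t-b\}.$$
For $b\in(0,1/2]$, let
$$c(b)=\frac{1+\log(2b)}{2b},\qquad \tau(b)=\frac1{c'(b)}=\frac{2b^2}{\log(1/(2b))}.$$
The function $c$ is increasing and concave, with $c(1/2)=1$. Both $\tau(b)$ and $\tau(b)/b$ increase strictly from $0$ to $\infty$.

Define
$$\underline r=\max\{\sqrt{H/e},\,\beta\},\qquad \bar r=\Psi(H,\beta).$$
Monotonicity and scaling give $\underline r\le\bar r\le\Psi(e,1)\,\underline r<1.69\,\underline r$.

Normalize $\bar r=1$ and choose $b$ with $c'(b)=H$. In our first scheme each arm is its own cell, and level $s$ samples arm $a$ until its clock reaches $T_a(s+c(b),b)$.

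**Theorem 1.** *For every knapsack,*
$$V^*\le\bar r\,\Big(1+16\,(w/\bar r^2)^{1/5}\Big).$$
*If $w\log(2L)=o(\bar r^2)$, then*
$$(1-o(1))\,\underline r\le V^*\le(1+o(1))\,\bar r .$$

**Corollary 1.** *There is a universal $\kappa>0$ such that every knapsack satisfies*
$$\kappa\,\bar r/\sqrt{\log(2L)}\le V^*\le21\,\bar r .$$

**Proof sketch of Theorem 1.** An arm whose mean exceeds $s$ by $z>0$ clears $s$ with probability at most $1/z$. Hence a fallback with mean $s$ suffices for regret 1. When a resource runs out at level $s$, its observations average about $s+\beta$ or more. The margin $\beta$ covers the noise in all resources at once, so $\hat a$ is such a fallback. If the best arm does not clear, it absorbs enough of a resource to be shortlisted.

### 4.1 Discussion

When $L$ is bounded, Corollary 1 shows that $V^*$ is of order $\sqrt H+\beta$ for all costs, variances and budgets. The first term reflects the tightest resource, and the second the number of resources. In the asymptotic regime of Theorem 1, the two bounds agree if either term dominates. We next find the value when the terms compete.

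## 5 Minimax optimal policy – BAIwK with many arms

### 5.1 Setup

Define
$$r^*=\min_{v\text{ admissible}}\ \max_d\ \Psi(H_d,v_d).$$
Equivalently, with $p$ ranging over probability vectors on the resources,
$$r^*=\min_p\ \max_d\ \max_{\Delta\ge0}\Big(\sqrt{2w_d\log(1/p_d)}+\Delta\Big)e^{-\Delta^2/(2H_d)}.\tag{3}$$
By (2), $r^*$ is the least $r\ge\sqrt{H/e}$ for which $(g(r,H_d))_d$ is admissible, so a one-dimensional search computes it. Also $\underline r\le r^*\le\bar r$.

Call resource $d$ *flat* if $y_{da}=w_d$ on $S_d$. A cap on a single arm is flat, and so is a limit on the number of observations in a group of arms with equal variances. Let $J$ be the number of resources that are not flat.

Finally, let $\omega$ be the largest total variation of a row of $y$ under the best ordering of the arms:
$$\omega=\min_{\text{orderings}}\ \max_d\ \sum_{a=1}^K|y_{d,a+1}-y_{da}|,\qquad y_{d,K+1}:=0.$$
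We always have $w\le\omega$.

### 5.2 Minimax optimal decision rule

**Theorem 2.** *Suppose that $w\log(2L+J)=o(r^{*2})$. Then $V^*\ge(1-o(1))\,r^*$. If, in addition, either*

*(a) all the $H_d$ are equal, or*

*(b) $\omega=o(r^{*2})$,*

*then*
$$V^*=(1+o(1))\,r^*.$$

Call a family of resources *nested* if any two of their sets $S_d$ are disjoint or one contains the other.

**Corollary 2.** *Suppose the knapsack consists of any number of nested flat resources and a bounded number of further resources. Suppose that, within each further resource, the ratios of the positive $y_{da}$ are bounded. If $w\log(2L)=o(r^{*2})$, then $V^*=(1+o(1))r^*$. In particular, the following hold for unit variances as $K\to\infty$.*

*(i) With $D$ disjoint sites, each having $n=K/D$ arms and budget $T$,*
$$V^*\sim T^{-1/2}\max_{\Delta\ge0}\big(\sqrt{2\log D}+\Delta\big)e^{-\Delta^2/(2n)}.$$

*(ii) With a total budget $T$ and a cap $U$ on each arm,*
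$$V^*\sim\max\Big\{\sqrt{K/(eT)},\ \sqrt{2\log K/U}\Big\}.$$

**The policy.** Under (a), $r^*=\bar r$ and the policy of Section 4 suffices. Under (b), normalize $r^*=1$. Resource $d$ calls for the intercept $b$ with $c'(b)=H_d$, so two resources that share an arm may disagree. We resolve this by letting each cell learn its own intercept.

The parameters are a grid $0=b_0<b_1<\dots<b_m=1/2$ and constants $B,t_0,\eta,N$, all specified in Appendix B.3. Write $c_j=c(b_j)$ and $\tau_j=\tau(b_j)$, with $\tau_0=0$ and $\tau_m=\infty$.

Order the arms to attain $\omega$ and cut the list into consecutive cells of size $N$, leaving at most one incomplete cell at the end. In a full cell, the first $t_0$ units of an arm's time are its *trial time*. An arm that uses all of its trial time is *promoted*. Its later observations form the process $X'_a(t)=X_a(t_0+t)-X_a(t_0)$.

Each full cell has a *stage* $j$, initially 1. At level $s$ it takes two steps.

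- **Sweep.** Skip this step if $s+c_j$ exceeds the slope of the cell's previous sweep. Otherwise sweep with *slope* $\theta=s+c_j$, bringing each arm in turn up to trial time $T_a(\theta,b_j)\wedge t_0$. If the cell's total trial time reaches $N\tau_j$, *abort* the sweep and move to stage $j+1$. A sweep that is not aborted is *completed*.
- **Follow up.** Sample each promoted arm up to the first time that $X'_a(t)\le(s+1)t-B$.

Arms in the incomplete cell are promoted from the start, with $X'_a=X_a$. The experiment concludes by steps 1–3 of Section 4.

**Proof sketch of Theorem 2.** A cell with intercept $b$ and average trial time $\bar\tau$ earns at least $c(b)\bar\tau-b$ per arm in excess of the benchmark. The stage rule keeps $b$ near the maximizer of this expression. The cell therefore earns nearly as much as any resource's preferred intercept would guarantee. In a large cell the stage is almost deterministic, so this adaptation barely raises the chance of missing the best arm.

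For the lower bound, we find a resource $d$ whose arms are rarely chosen when all means are zero. Raising them all by nearly $v_d=g(r^*,H_d)$ goes unnoticed. Raising the least sampled of them by a further $\Delta$ is then missed with probability at least about $e^{-\Delta^2/(2H_d)}$, at a loss of $v_d+\Delta$.

#### 5.2.1 Discussion

Corollary 2(i) attains the upper end of Theorem 1, and Corollary 2(ii) attains the lower end. Thus $H$ and $\beta$ alone do not determine the leading constant.

Fixed allocations are far from optimal. In Corollary 2(i), a deterministic allocation leaves at least $K/2$ arms with $q_a\le2T/n$. One of them is chosen with probability at most $2/K$ when $\boldsymbol\mu=0$. Lemma 4 below, applied to that arm, gives regret at least $(1-o(1))\sqrt{n\log K/T}$. The ratio of this quantity to $V^*$ diverges as $n\to\infty$.

Even for two arms, a single binding row need not suffice. Take unit variances and the constraints $2q_0+q_1\le3$ and $q_0+2q_1\le3$. Theorem 2 of Vemulapati (n.d.), read literally, samples $q=(1,1)$ and compares $x_1$ with $\sqrt2x_0$. This rule has unbounded regret along $(\mu_0,\mu_1)=(M,1.2M)$. The reduction there is valid once the binding row is replaced by the shadow costs $\sum_d\lambda_d^*\mathrm A_{da}$.

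## 6 Conclusion

Formula (3) gives the first-order minimax regret of BAIwK with many treatments and many resources, under the conditions of Theorem 2. The result is asymptotic and does not give the exact value for a fixed number of treatments, such as three. The leading constant also remains open for general overlapping resources with unequal $H_d$, and for very many resources that are not flat. In both cases Theorem 1 locates it within a factor of $1.69$, provided that $w\log(2L)=o(\bar r^2)$.

## References

Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi. 2010. "On combinatorial testing problems." *Annals of Statistics* 38.

Adusumilli, K. 2022. "Neyman allocation is minimax optimal for best arm identification with two arms." arXiv:2204.05527.

Adusumilli, K. 2024. "How to sample and when to stop sampling: The generalized Wald problem and minimax policies." arXiv:2210.15841.

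Audibert, J.-Y., and S. Bubeck. 2009. "Minimax policies for adversarial and stochastic bandits." *COLT*.

Bubeck, S., R. Munos, and G. Stoltz. 2011. "Pure exploration in finitely-armed and continuous-armed bandits." *Theoretical Computer Science* 412.

Garivier, A., P. Ménard, and G. Stoltz. 2019. "Explore first, exploit next: The true shape of regret in bandit problems." *Mathematics of Operations Research* 44.

Harding, M. O., and K. Kandasamy. 2025. "Balancing performance and costs in best arm identification." arXiv:2505.20583.

Hassidim, A., R. Kupfer, and Y. Singer. 2020. "An optimal elimination algorithm for learning a best arm." arXiv:2006.11647.

Li, Z., and W. C. Cheung. 2024. "Best arm identification with resource constraints." *AISTATS*.

Li, Z., and W. C. Cheung. 2026. "Learning with a budget: Identifying the best arm with resource constraints." arXiv:2602.24146.

Li, Z., W. Fan, and L. J. Hong. 2023. "The (surprising) sample optimality of greedy procedures for large-scale ranking and selection." arXiv:2303.02951.

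Nouli, G., F. Sentenac, and M. Schiffer. 2026. "SHPRR: An algorithm for pure exploration under constrained regret." arXiv:2610.39837.

Paulson, E. 1964. "A sequential procedure for selecting the population with the largest mean from $k$ normal populations." *Annals of Mathematical Statistics* 35.

Vemulapati, A. n.d. "Best-arm identification with knapsacks: Minimax policies." Preprint.

Wald, A. 1947. *Sequential Analysis.* Wiley.

## A Linear boundaries for Brownian motion

Almost surely, $T_a(\theta,b)\to0$ as $\theta\to\infty$, and $T_a(\theta,b)=\infty$ for all sufficiently small $\theta$. The classical crossing formula gives
$$\mathbb P(T_a(\theta,b)<\infty)=\min\{1,e^{-2b(\mu_a-\theta)}\}.\tag{4}$$

**Lemma 1.** *Let $b\in(0,1/2]$.*

*(i) For all $s\in\mathbb R$ and $h\ge0$, $\ (\mu_a-s)\,\mathbb P\big(T_a(s+c(b)+h,b)<\infty\big)\le e^h$.*

*(ii) If $c'(b)=H>0$, then $g(1,H)=c(b)-bH$.*

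*Proof.* For (i), we may assume that $z=\mu_a-s>0$. By (4), the left side is at most $2bz\,e^{1-2bz}e^{2bh}\le e^h$.

For (ii), put $\Delta=2bH=-\log(2b)/b$. Then $e^{\Delta^2/(2H)}=1/(2b)$, so $\Delta$ satisfies the first-order condition of the convex problem defining $g(1,H)$. The value is $1/(2b)+\log(2b)/b=c(b)-bH$. □

**Lemma 2.** *For fixed $\theta$ and $t_0$, the ratio $\mathbb E[T_a(\theta,b)\wedge t_0]/b$ is nonincreasing in $b>0$.*

*Proof.* Let $f(b,t)=\mathbb E[T_a(\theta,b)\wedge t]$, with $f(0,t)=0$. By the strong Markov property,
$$f(b+b',t_0)-f(b,t_0)=\mathbb E\,f\big(b',(t_0-T_a(\theta,b))_+\big).$$
The right side is nonnegative and nonincreasing in $b$. Hence $f(\cdot,t_0)$ is concave. It vanishes at zero, which proves the claim. □

## B Proofs of results

### B.1 Proof of Theorem 1

The first lemma converts a screening scheme into a regret bound. The next two supply the lower bounds.

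**Lemma 3.** *Let $v$ be admissible and let $R,\xi\ge0$. Suppose that a screening scheme satisfies the following for every $\boldsymbol\mu$ and every $s\in\eta\mathbb Z$.*

*(S1) For each cell $C$ and each $a\in C$, $\ (\mu_a-s)\,\mathbb P(C\text{ clears }s)\le R$.*

*(S2) At any moment of level $s$ at which $u_d=1-2\varepsilon$, $\ \sum_ay_{da}(x_a-sq_a)\ge v_d-\xi$.*

*Then the policy of Section 4 is feasible, and its regret is at most*
$$R+\eta+2\xi+\sqrt{2\pi w}+N\sqrt w\,\varepsilon^{-3/2}.$$

*Proof.* **Final comparison.** Some level takes infinite time and every arm uses a resource, so steps 1 and 2 both occur. Fewer than $1/\varepsilon-1$ cells are shortlisted. The shortlist therefore has at most $N/\varepsilon$ arms, and step 3 adds at most $\varepsilon$ to any load. This proves feasibility.

The new sample means have variance $Nw/\varepsilon^2$. Relative to the best shortlisted arm, step 3 loses in expectation at most
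$$\sqrt{2\log(N/\varepsilon)}\,\sqrt{Nw}/\varepsilon\le N\sqrt w\,\varepsilon^{-3/2}.$$

**The fallback.** Let $\Lambda$ be the level in progress at step 1, and evaluate $M_d=\sum_ay_{da}(x_a-\mu_aq_a)$ at that time. The quadratic variation of $M_d$ is $\sum_ay_{da}^2q_a\le w_d$. For $Z=\max_d(M_d-v_d)_+$ and $z\ge0$, admissibility gives
$$\mathbb P(Z>z)\le\sum_de^{-(v_d+z)^2/(2w_d)}\le e^{-z^2/(2w)}.$$
Thus $\mathbb EZ\le\sqrt{\pi w/2}$. If $d$ is the resource used in step 1, then (S2) gives
$$\mathbb E[\mu_{\hat a}\mid X_1,\dots,X_K]=\Lambda+\frac{\sum_ay_{da}(x_a-\Lambda q_a)-M_d}{1-2\varepsilon}\ge\Lambda-2\xi-2Z.\tag{5}$$

**The best arm.** Let $\mu^*=\max_a\mu_a$, and let $C^*$ be the cell of a best arm. If it is the only cell, it is shortlisted and we are done. Otherwise, let $\Lambda'$ be the level at which step 1 would occur if $C^*$ were deleted. Then $\Lambda'$ is finite, $\Lambda'\le\Lambda$, and $\Lambda'$ is independent of the processes in $C^*$.

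Let $E$ be the event that $C^*$ clears $\Lambda'+\eta$. Off $E$, step 2 occurs at a level no lower than $\Lambda'+\eta$. At that time the other cells together place a load below $1-2\varepsilon$ on every resource. So $C^*$ contributes more than $\varepsilon$ to $u_{d'}$ and is shortlisted.

By (5), the expected gap between $\mu^*$ and the best shortlisted mean is therefore at most
$$\mathbb E[1_E(\mu^*-\mu_{\hat a})]\le\mathbb E[1_E(\mu^*-\Lambda'-\eta)_+]+\eta+2\xi+\sqrt{2\pi w}.$$
Conditioning on $\Lambda'$ and applying (S1) bounds the first term on the right by $R$. □

**Lemma 4.** *Let $G$ be a set of arms with $\sum_{a\in G}q_a\le t$ almost surely, and let $v,k>0$. If $\mathbb P_0(\delta\in G)\le e^{-(v\sqrt t+k)^2/2}$, then $\mathbb P_{v1_G}(\delta\in G)\le2e^{-k^2/2}$.*

*Proof.* Under $\mathbb P_{v1_G}$, the martingale $\sum_{a\in G}(x_a-vq_a)$ exceeds $k\sqrt t$ with probability at most $e^{-k^2/2}$. Otherwise, (1) bounds the log-likelihood ratio against $\mathbb P_0$ by
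$$vk\sqrt t+v^2t/2=(v\sqrt t+k)^2/2-k^2/2.$$
Adding the contributions of the two cases proves the claim. □

**Lemma 5.** *Suppose that $\mathbb E_{\boldsymbol\mu}q_a\le1/H'$ and that an observable event $E$ has $\mathbb P_{\boldsymbol\mu}(E)\ge1-\alpha\ge1/2$. Let $\boldsymbol\mu'$ be obtained by adding $\Delta\in\mathbb R$ to $\mu_a$. With $\mathrm{ent}$ denoting binary entropy,*
$$\mathbb P_{\boldsymbol\mu'}(E)\ge\exp\Big(-\frac{\Delta^2/(2H')+\mathrm{ent}(\alpha)}{1-\alpha}\Big).$$

*Proof.* By (1), $\mathrm{KL}(\mathbb P_{\boldsymbol\mu}\Vert\mathbb P_{\boldsymbol\mu'})\le\Delta^2/(2H')$. Data processing applied to $1_E$ shows that this divergence is at least $(1-\alpha)\log(1/\mathbb P_{\boldsymbol\mu'}(E))-\mathrm{ent}(\alpha)$. □

**Upper bound.** Normalize $\bar r=1$, so that $w\le H\le e$ and $g(1,H)=\beta$. By Lemma 1(i), the one-boundary scheme satisfies (S1) with $R=1$.

During level $s$, every arm has $x_a-sq_a\ge c(b)q_a-b$. When $u_d=1-2\varepsilon$, Lemma 1(ii) and $c(b)\le1$ give
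$$\sum_ay_{da}(x_a-sq_a)\ge c(b)(1-2\varepsilon)-bH\ge\beta-2\varepsilon.$$
So (S2) holds with $v_d=\beta$ and $\xi=2\varepsilon$. Apply Lemma 3 with $N=1$ and $\eta=\varepsilon=w^{1/5}/5<1/4$. The regret is at most
$$1+\big(1+\sqrt{2\pi}\,e^{3/10}+5^{3/2}\big)w^{1/5}\le1+16w^{1/5}.$$

**Lower bound.** We use only that $\bar r$ is bounded and that $\gamma:=\sqrt{2w\log(2L)}\to0$. Fix any sequence of policies, with worst-case regrets $V$.

*Step 1: one raised arm.* Choose $d$ with $H_d=H$, and put $\alpha=\sqrt w$. At most $1/\alpha$ arms have $\mathbb P_0(\delta=a)>\alpha$, and their coefficients $y_{da}$ sum to at most $\sqrt w$.

Suppose that $H'=H-\sqrt w>0$. Since $\sum_ay_{da}\mathbb E_0q_a\le1$, some arm has both $\mathbb P_0(\delta=a)\le\alpha$ and $\mathbb E_0q_a\le1/H'$. Lemma 5 with $E=\{\delta\ne a\}$ and $\Delta=\sqrt{H'}$ yields
$$V\ge\sqrt{H/e}-o(1).\tag{6}$$
If $H'\le0$, then (6) is trivial.

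*Step 2: one raised resource.* Let $G_d=\{a:y_{da}=w_d\}$. Suppose that a set $\mathcal D$ of resources and numbers $v_d>\gamma+w^{1/4}$ satisfy $\sum_{d\in\mathcal D}e^{-v_d^2/(2w_d)}\ge1/2$. Since $\sum_d\mathbb P_0(\delta\in S_d)\le L$, some $d\in\mathcal D$ has
$$\mathbb P_0(\delta\in G_d)\le2Le^{-v_d^2/(2w_d)}\le e^{-(v_d^2-\gamma^2)/(2w_d)}\le e^{-(v_d-\gamma)^2/(2w_d)}.$$
Apply Lemma 4 with $t=1/w_d$ and $k=w^{-1/4}$. For this $d$ we obtain
$$\mathbb P_{v1_{G_d}}(\delta\in G_d)\le2e^{-1/(2\sqrt w)}=o(1),\qquad\text{where }v=v_d-\gamma-w^{1/4}.\tag{7}$$

If $\beta>\gamma+w^{1/4}$, take all the resources and $v_d=\beta$. Then (7) gives $V\ge\beta-o(1)$. For smaller $\beta$ this inequality is trivial. Together with (6), it proves the theorem. □

### B.2 Proof of Corollary 1

The upper bound follows from Theorem 1 and $w\le e\bar r^2$.

For the lower bound, Theorem 1 and $\bar r<1.69\,\underline r$ provide a universal $\kappa_0>0$ such that $w\log(2L)\le\kappa_0\bar r^2$ implies $V^*\ge\bar r/2$. In the remaining case it suffices to show that $V^*\ge\sqrt w/(4e)$.

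Some arm $a$ has $q_a\le1/w$ under every policy. One of the events $\{\delta\ne a\}$ and $\{\delta=a\}$ has $\mathbb P_0$-probability at least $1/2$. Apply Lemma 5 to it with $\alpha=1/2$ and $H'=w$, taking $\Delta=\sqrt w$ or $\Delta=-\sqrt w$ respectively. The event then has probability at least $1/(4e)$ and costs $\sqrt w$. □

### B.3 Proof of Theorem 2

Normalize $r^*=1$. Then $H\le e$ and $1\le\bar r<1.69$.

**Lower bound.** Suppose that, along a subsequence, some policies have worst-case regret $V\le r_0<1$. Fix $r\in(r_0,1)$. By (6) and (2), eventually $r\ge\sqrt{H/e}$ and
$$v_d:=g(r,H_d)\ge(r-r_0)/2\quad\text{for every }d.$$
Since $r<r^*$, we have $\sum_de^{-v_d^2/(2w_d)}>1$. The resources that are not flat contribute at most $Je^{-(r-r_0)^2/(8w)}=o(1)$ to this sum. Hence (7) holds for some flat $d$, with $G_d=S_d$ and $v=v_d-o(1)$.

Under $\boldsymbol\mu=v1_{S_d}$, constraint $d$ supplies an arm $a\in S_d$ with $\mathbb E_{\boldsymbol\mu}q_a\le1/H_d$. Let $\Delta$ attain the minimum in $g(r,H_d)$, so that
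$$(v_d+\Delta)e^{-\Delta^2/(2H_d)}=r.$$
The first-order condition is $\Delta(v_d+\Delta)=H_d$, which implies $\Delta^2\le H_d$.

Raise $\mu_a$ by $\Delta$. Any choice outside $S_d$ now costs $v+\Delta$. Lemma 5 with $E=\{\delta\notin S_d\}$ gives
$$V\ge(v+\Delta)e^{-\Delta^2/(2H_d)-o(1)}=r-o(1).$$
This contradicts $V\le r_0$.

**Upper bound.** Under (a) we have $r^*=\bar r$, and Theorem 1 applies. Assume (b). Fix $h\in(0,1/4)$ and choose the parameters of the scheme in the following order. Each depends only on $h$.

- Take $b_1=h$, and make the grid fine enough that $b_{j+1}-b_j\le h$ and $c_{j+1}-c_j\le h$ for $1\le j<m$. Set $c_j=1$ for $j>m$.
- Choose $B$ so that $ze^{-2B(z-1)}\le h$ for all $z\ge1+h$. Set $t_0=B/h$.
- Choose $\eta,\zeta>0$ so that $m\eta\le h$ and
$$\frac{\tau_j-\zeta}{b_j+m\eta t_0}>\frac{\tau_i+\zeta}{b_i}\qquad(1\le i<j<m).\tag{8}$$
This is possible because $\tau(b)/b$ is strictly increasing.
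- Set $\varepsilon=h$, and take $N$ as in Lemma 7 below.

For a full cell $C$, write
$$F(\theta,b)=\sum_{a\in C}\big(T_a(\theta,b)\wedge t_0\big).$$
Within a stage, successive slopes fall by $\eta$. After an abort, the next sweep occurs at the first level at which its slope does not exceed the previous one. So successive slopes always fall by an amount in $[0,\eta]$, while the intercepts never fall. The crossing times of successive sweeps are therefore nondecreasing. It follows that a completed sweep has $F(\theta,b_j)<N\tau_j$, and an aborted sweep has $F(\theta,b_j)\ge N\tau_j$.

At all sufficiently high levels, the cell completes its sweep in stage 1 and promotes no arm. There are at most $m-1$ aborts. If every level took finite time, the slopes of completed sweeps would tend to $-\infty$. Some arm would then be promoted, and its follow-up would eventually be infinite. The construction is thus a screening scheme. We verify (S2) and (S1) in turn.

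**Lemma 6.** *Condition (S2) holds with the admissible vector $v_d=g(1,H_d)$ and $\xi=6h+C_0N\omega$, where $C_0=(1-c_1)t_0+1/2+B$.*

*Proof.* Fix $d$, choose $b$ with $c'(b)=H_d$, and consider a moment of level $s$. Put
$$e_a=x_a-sq_a-(c(b)-h)q_a+b+h.$$
We first show that $\sum_{a\in C}e_a\ge0$ for each full cell $C$.

Let $j$ be the stage of the cell's latest sweep, including one in progress. Let $Q$ and $Q'$ be its total trial and follow-up times. The slope of that sweep is at least $s+c_j$, and no arm's trial time has passed the corresponding crossing time. The trial observations therefore contribute at least $c_jQ-Nb_j$ to $\sum_{a\in C}(x_a-sq_a)$.

Since $\tau_{j-1}\le Q/N\le\tau_j$, the concave function $b'\mapsto c(b')Q-Nb'$ has its supremum in $[b_{j-1},b_j]$. Hence
$$c(b)Q-Nb\le c_jQ-Nb_{j-1}\le c_jQ-Nb_j+Nh.$$
At most $Q/t_0$ arms are promoted. The follow-up observations therefore contribute at least $Q'-BQ/t_0=Q'-hQ$. Adding the two contributions and using $c(b)\le1$ gives $\sum_{a\in C}e_a\ge0$.

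The same boundary inequalities show that each individual arm, in any cell, has $x_a-sq_a\ge q_a-C_0$. Thus $e_a\ge-C_0$.

Let $y'_{da}$ be the minimum of row $d$ over the cell of $a$ if that cell is full, and zero otherwise. The difference $y_{da}-y'_{da}$ is nonnegative. It is at most the variation of the row within the cell, counting the final drop to $y_{d,K+1}=0$ for the incomplete cell. So $\sum_a(y_{da}-y'_{da})\le N\omega$. Since $\sum_ay'_{da}e_a\ge0$, we get $\sum_ay_{da}e_a\ge-C_0N\omega$.

When $u_d=1-2h$, this reads
$$\sum_ay_{da}(x_a-sq_a)\ge(c(b)-h)(1-2h)-(b+h)H_d-C_0N\omega.$$
By Lemma 1(ii), $c(b)\le1$ and $H_d\le e$, the right side is at least $v_d-6h-C_0N\omega$. □

**Lemma 7.** *If $N$ is large enough, depending only on $h$, then (S1) holds with $R=e^{3h}+2h$.*

*Proof.* Fix $\boldsymbol\mu$, a level $s$, and an arm $a$ in a cell $C$. We may assume that $z=\mu_a-s>1+h$. By (4), $X'_a$ meets its level-$s$ boundary with probability at most $h/z$. This settles the incomplete cell.

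For a full cell, it remains to bound the probability that $a$ is not promoted by the end of level $s$. The sweeps depend only on the paths on $[0,t_0]$, so we may define them down to level $s$ even if some follow-up is infinite.

*Step 1: the last sweeps.* Among the sweeps at levels at least $s$, let the last have stage $j$ and slope $\theta'$. Let the last completed one have stage $i\le j$ and slope $\theta$. Then
$$s+c_j\le\theta'\le s+c_{j+1},\qquad\theta'\le\theta\le\theta'+m\eta.\tag{9}$$
For the upper bound on $\theta'$, either the last sweep was at level $s$, or the sweep at level $s$ was skipped. The bounds on $\theta$ hold because there are fewer than $m$ aborts.

In particular, $\theta$ lies in
$$\Theta=[s+c_1,s+2]\cap\bigcup_{l=1}^m(c_l+\eta\mathbb Z),$$
a set whose size is bounded in terms of $h$.

*Step 2: a good event.* Let $\mathcal G$ be the event that $|F(\vartheta,b)-\mathbb EF(\vartheta,b)|\le\zeta N$ for all $\vartheta\in\Theta$ and all $b$ of the form $b_l$ or $b_l+m\eta t_0$, with $1\le l\le m$. Each $F$ is a sum of $N$ independent variables in $[0,t_0]$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le C_1/N$, where $C_1$ depends only on $h$.

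We claim that, for $\vartheta\in\Theta$ and $1\le l<l'<m$, the inequalities
$$F(\vartheta,b_l)\le N\tau_l\qquad\text{and}\qquad F(\vartheta-m\eta,b_{l'})\ge N\tau_{l'}\tag{10}$$
cannot both occur in $\mathcal G$, even at different outcomes. Comparing the two lines on $[0,t_0]$ gives $F(\vartheta-m\eta,b_{l'})\le F(\vartheta,b_{l'}+m\eta t_0)$. If both inequalities occurred, Lemma 2 would give
$$\frac{\tau_{l'}-\zeta}{b_{l'}+m\eta t_0}\le\frac{\mathbb EF(\vartheta,b_{l'}+m\eta t_0)}{N(b_{l'}+m\eta t_0)}\le\frac{\mathbb EF(\vartheta,b_l)}{Nb_l}\le\frac{\tau_l+\zeta}{b_l}.$$
This contradicts (8).

*Step 3: the stage is nearly deterministic.* On $\mathcal G$ we have $i=j$. Otherwise the last sweep was aborted, so $j<m$, and (9) gives (10) with $(\vartheta,l,l')=(\theta,i,j)$.

Next, suppose two outcomes in $\mathcal G$ have values $j_1$ and $j_2\ge j_1+2$ of $j$. Let $\theta_1$ be the value of $\theta$ at the first outcome. At the second outcome, stage $j_2-1$ was aborted at a slope of at least $s+c_{j_2}$, and (9) gives
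$$s+c_{j_2}\ge s+c_{j_1+1}\ge\theta_1-m\eta.$$
This yields (10) with $(\vartheta,l,l')=(\theta_1,j_1,j_2-1)$, which is impossible. Hence there is a deterministic $k$ such that $i=j\in\{k,k+1\}$ throughout $\mathcal G$.

*Step 4: conclusion.* If $a$ is not promoted, then $T_a(\theta,b_i)<t_0$. On $\mathcal G$ we have $b_i\ge b_k$ and, by (9), $\theta\le s+c_k+3h$. So on $\mathcal G$ non-promotion implies $T_a(s+c_k+3h,b_k)<\infty$. By Lemma 1(i), this event has probability at most $e^{3h}/z$.

On every outcome, non-promotion implies $T_a(s+2,h)<\infty$. Combining the bounds,
$$z\,\mathbb P(C\text{ clears }s)\le h+e^{3h}+z\min\{C_1/N,\ e^{-2h(z-2)}\}.$$
The last term tends to zero uniformly in $z>0$ as $N\to\infty$. Choose $N$ so that it is at most $h$. □

With $h$ fixed, $N$ and $C_0$ are constants, while $w\le\omega\to0$. Lemmas 3, 6 and 7 give
$$\limsup V^*\le e^{3h}+15h.$$
Letting $h\downarrow0$ proves the theorem. □

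### B.4 Proof of Corollary 2

Normalize $r^*=1$. Since $J$ is bounded, only condition (b) needs checking. A nested family admits a depth-first ordering of the arms in which each of its sets is an interval.

Fix $\nu>0$. Divide the arms into $M$ classes such that, within a class, each further row is either zero or varies by a factor of at most $1+\nu$. By assumption, $M$ can be bounded independently of the knapsack. List the classes one after another, each in depth-first order.

A nested row then has variation at most $2Mw$, and a further row has variation at most $\nu H+Mw$. Hence $\limsup\omega\le e\nu$. Since $\nu$ is arbitrary, (b) holds.

In (i), we have $L=1$, $w=1/T$, $H_d=n/T$ and $\beta=\sqrt{2\log D/T}$. So $r^*=\bar r$, which is the stated expression. Moreover, $w/r^{*2}=O(1/(n+\log D))\to0$.

In (ii), we have $L=2$ and $w=\max\{1/T,1/U\}$. The stated maximum is at most $\underline r\le r^*$, which also shows that $w=o(r^{*2})$. In (3), give probability $1/2$ to the total budget and $1/(2K)$ to each cap. By (2),
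$$r^*\le\max\Big\{\frac{\sqrt{K/e}+\sqrt{2\log2}}{\sqrt T},\ \frac{\sqrt{2\log(2K)}+e^{-1/2}}{\sqrt U}\Big\}.$$
This is asymptotic to the stated maximum. □
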